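# Multiple-sets split feasibility problem and split equality fixed point problem for definable sets or finite unions of convex sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Shi proved that a projection algorithm with vanishing Tychonov parameters $\tau_n$ converges strongly to the minimum-norm common solution of a multiple-sets split feasibility problem (MSSFP) and a split equality fixed point problem (SEFPP). All their sets are convex. Keeping their algorithm and step sizes, and assuming $\tau_n\to0$ and $\sum\tau_n=\infty$, we extend the theorem to two classes of nonconvex data.

For finite unions of closed convex sets in Hilbert spaces, we prove local strong convergence to minimum-norm solutions, with a radius that is infinite for convex data. Every bounded sequence of iterates converges strongly if, in addition, $\tau_n$ is nonincreasing and $1/\tau_{n+1}-1/\tau_n\to0$.

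In finite dimensions, when the sets are closed and are definable together with the parameters in an o-minimal structure, every bounded sequence of iterates has finite length. Iterates that come close to a minimum-norm solution at a sufficiently late index converge to a minimum-norm solution, with no constraint qualification. An example shows that both of these conclusions can fail if the parameters satisfy only the conditions of Xu and Shi.

**Keywords:** Multiple-sets split feasibility problem; Split equality fixed point problem; Nonconvex sets; Tychonov regularization; Strong convergence; O-minimal structures

## 1 Introduction and preliminaries

Let $H_1,H_2,H_3$ be real Hilbert spaces and let $H=H_1\times H_2$. The fixed point set of a mapping $T$ is written $\operatorname{Fix}(T)$.

The split feasibility problem goes back to Censor and Elfving [8], and its standard solver is the CQ algorithm of Byrne [7]. The version with multiple sets is due to Censor et al. [9], and the split equality fixed point problem to Moudafi [20]. Guan [17] combined the two. Given bounded linear operators $A_1,A_2:H_1\to H_3$ and $B_1,B_2:H_2\to H_3$, and finitely many sets $C_i,Q_j,D_i,\Theta_j$, one seeks $w=(x,y)$ such that

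$$x\in\bigcap_iC_i,\quad y\in\bigcap_jQ_j,\quad A_1x\in\bigcap_iD_i,\quad B_1y\in\bigcap_j\Theta_j \tag{1.1}$$

and

$$x\in\operatorname{Fix}(T_1),\quad y\in\operatorname{Fix}(T_2),\quad A_2x=B_2y. \tag{1.2}$$

Let $\Gamma$ be the set of common solutions, and put $F=\operatorname{Fix}(T_1)\times\operatorname{Fix}(T_2)$. Every constraint other than $w\in F$ has the form $L_kw\in K_k$ with $L_k$ bounded and linear. Xu and Shi [23] studied the iteration

$$w_{n+1}=P_F\Big\{(1-\tau_n)\Big[w_n-\sum_k\beta_kL_k^*(I-P_{K_k})L_kw_n\Big]\Big\}. \tag{1.3}$$

Their step sizes give positive weights $\beta_k$ with

$$\Big\|\sum_k\beta_kL_k^*L_k\Big\|<1. \tag{1.4}$$

Indeed, in their notation this norm is at most $\sigma_1+\sigma_2\lambda_1\max\{\|A_1\|^2,\|B_1\|^2\}+\sigma_3\lambda_2\|G\|^2<1$. Their parameters $\tau_n\in(0,1)$ satisfy

- (i) $\tau_n\to0$;
- (ii) $\sum_n\tau_n=\infty$;
- (iii) $\sum_n|\tau_{n+1}-\tau_n|<\infty$ or $|\tau_{n+1}-\tau_n|/\tau_n\to0$.

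Theorem 3.2 of [23] states that $w_n$ converges strongly to the minimum-norm point of $\Gamma\ne\emptyset$. There the sets $K_k$ are closed and convex, and $T_1,T_2$ are firmly quasi-nonexpansive or nonexpansive, so $F$ is closed and convex too.

The convex theory has been developed much further. Conditions such as (iii) are known to be unnecessary for averaged and strongly nonexpansive mappings [21, 22], and rates and accelerated variants are studied in [1, 5]. However, sparsity, rank and phase constraints are not convex. For nonconvex split feasibility problems, convergence has been proved for methods *without* the Tychonov term [10, 16], using the Kurdyka–Łojasiewicz (KL) method of [3, 4]. Dao and Tam [12] proved local convergence of unregularized iterations for finite unions of convex sets. These results do not select solutions by their norm.

The KL method works with a fixed objective and tolerates summable errors [15]. In (1.3) the objective changes at every step, and the perturbation is not summable, by (ii). This leads to two questions.

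**Question 1.1** *Does a bounded sequence generated by (1.3) still converge when the sets are not convex?*

**Question 1.2** *Does (1.3) still find minimum-norm solutions, at least locally?*

We assume throughout that (1.4), (i) and (ii) hold and that $F$ and all $K_k$ are nonempty and closed. No nonexpansiveness is required of $T_1,T_2$. We treat two settings.

- **(A)** The Hilbert spaces are arbitrary, and each of $F$ and $K_k$ is a finite union of closed convex sets.
- **(B)** The spaces are finite dimensional, and $\tau_n=\tau(n)$ for large $n$. The sets $F,K_k$ and the function $\tau$ are definable in one o-minimal structure.

Setting (B) includes all closed semialgebraic sets, with parameters such as $cn^{-p}$ $(0<p\le1)$, $1/(n\log n)$ or $1/\log n$.

Under (A), Theorem 3.3 answers Question 1.2 and contains [23, Theorem 3.2]. It also answers Question 1.1 for nonincreasing parameters with $1/\tau_{n+1}-1/\tau_n\to0$. Under (B), Theorem 3.4 shows that bounded iterates have finite length, and Theorem 3.5 gives local convergence to a minimum-norm solution. We know of no earlier convergence theorem for general definable data with a nonsummable vanishing Tychonov term.

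The main tool is a time-dependent Lyapunov function (Proposition 2.4). It uses curves of nearly minimal slope, an idea of Kurdyka [18] and of D'Acunto and Kurdyka [11]. Our use of asymptotic critical values is modelled on Kurdyka, Mostowski and Parusiński [19].

Section 2 studies the regularized functional, and Sect. 3 proves the convergence theorems. Section 4 shows that the answer to Question 1.2 can only be local, and that definability of $\tau$ cannot be replaced by (iii).

For a closed set $Z$, let $P_Z(z)$ be the set of nearest points to $z$. The proximal normal cone at $z\in Z$ is

$$N_Z(z)=\{\nu: z\in P_Z(z+s\nu)\text{ for some }s>0\}.$$

If $y$ is a differentiable curve in $Z$, defined on an open interval, then $y'\perp N_Z(y)$. This follows by differentiating the squared distance to $z+s\nu$ at its minimum.

**Definition 1.3** ([14]) An *o-minimal structure* is a sequence of Boolean algebras of subsets of $\mathbb R^k$, $k\ge1$, that contains the semialgebraic sets, is stable under products and coordinate projections, and whose members in $\mathbb R$ are finite unions of points and intervals. Its members, and the maps whose graphs are members, are called *definable*.

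Sets described by first-order formulas in definable data are definable. The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal. It contains $\exp$, $\log$ and the restrictions of analytic functions to compact boxes.

**Lemma 1.4** ([14]) *In an o-minimal structure the following hold.*

1. *A definable real function on a half-line is eventually $C^1$ and monotone.*
2. *A definable family of nonempty sets has a definable selection.*
3. *Let finitely many definable subsets of the $(t,r)$-plane, and finitely many definable maps on them, be given. There are $t_0$ and definable $C^1$ functions $\theta_1<\dots<\theta_l$ on $(t_0,\infty)$ with the following property. Over $(t_0,\infty)$, each set is a union of graphs of the $\theta_i$ and of bands, that is, components of the complement of these graphs. Each map is $C^1$ on every band in its domain.*

**Lemma 1.5** (KL inequality [3, 6]) *Let $Z\subset\mathbb R^k$ be closed and definable, let $f$ be a polynomial, and let $\hat z\in Z$ satisfy $f(\hat z)=0$. There are $\delta>0$ and a continuous concave function $\varphi$ on $[0,\delta)$, with $\varphi(0)=0$ and with a continuous positive derivative on $(0,\delta)$, such that*

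$$\varphi'(f(z))\operatorname{dist}(-\nabla f(z),N_Z(z))\ge1$$

*whenever $z\in Z$, $\|z-\hat z\|<\delta$ and $0<f(z)<\delta$.*

**Lemma 1.6** ([2]) *Suppose $s_n\ge0$ and $s_{n+1}\le(1-\tau_n)s_n+\tau_nt_n$, where $\tau_n\in[0,1]$, $\sum\tau_n=\infty$ and $t_n\to0$. Then $s_n\to0$.*

## 2 Tychonov regularization of SEFPP and MSSFP

Put $Lw=(\sqrt{\beta_k}L_kw)_k$ and $K=\prod_k\sqrt{\beta_k}K_k$. Then $\Gamma=\{w\in F:Lw\in K\}$, and (1.4) says that $\|L\|<1$. Set

$$J=I-L^*L,\qquad \kappa=1-\|L\|^2,\qquad \varepsilon_n=\frac{\tau_n}{1-\tau_n},$$

$$h(w)=\tfrac12\operatorname{dist}(Lw,K)^2,\qquad g(w)=\tfrac12\|w\|^2.$$

Thus $\kappa I\le J\le I$. The regularized problem is to minimize $h+\varepsilon g$ over $F$. We use a surrogate functional of the type introduced in [13]. For $z=(u,w,p)$, define

$$f(z)=\tfrac12\|Lw-p\|^2+\tfrac12\langle J(w-u),w-u\rangle,\qquad E_\varepsilon(z)=f(z)+\varepsilon g(w).$$

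On $Z=H\times F\times K$, define the slope

$$R_\varepsilon(z)=\operatorname{dist}(-\nabla E_\varepsilon(z),N_Z(z)).$$

Every differentiable curve $y$ in $Z$ satisfies

$$|\langle\nabla E_\varepsilon(y),y'\rangle|\le R_\varepsilon(y)\|y'\|. \tag{2.1}$$

Under (A), write $F=\bigcup_iF^i$ and $K=\bigcup_jK^j$ with finitely many nonempty closed convex pieces. A *branch* is a pair $\alpha=(i,j)$. Let $\phi_\alpha(w)=\frac12\operatorname{dist}(Lw,K^j)^2$ on $F^i$, and $\phi_\alpha=+\infty$ elsewhere. If $\phi_\alpha$ attains its minimum, let $\bar w_\alpha$ be its minimizer of least norm. The following fact is classical.

**Lemma 2.1** *Assume (A). There is $\Delta(\varepsilon)\ge0$, tending to $0$ as $\varepsilon\downarrow0$, such that every branch attaining its minimum satisfies*

$$\frac{\phi_\alpha(w)-\min\phi_\alpha}{\varepsilon}+g(w)\ge g(\bar w_\alpha)-\Delta(\varepsilon)\qquad(w\in H).$$

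*Proof* Otherwise, for some branch, the left side is at most $g(\bar w_\alpha)-\eta$ along a sequence of points with $\varepsilon\to0$, where $\eta>0$. These points form a bounded minimizing sequence for $\phi_\alpha$. A weak cluster point is then a minimizer of norm less than $\|\bar w_\alpha\|$, a contradiction. □

**For the rest of this section assume (B).** All statements involving $t$ are meant for sufficiently large $t$. The function $\varepsilon(t)=\tau(t)/(1-\tau(t))$ is positive and $C^1$, decreases strictly to $0$, and has infinite integral. Write $E(t,z)=E_{\varepsilon(t)}(z)$ and $R(t,z)=R_{\varepsilon(t)}(z)$. Subscripts $t$ and $r$ denote partial derivatives, so $E_t(t,z)=\varepsilon'(t)g(w)$.

Let $\mathcal I$ be the class of positive definable functions that are integrable near $+\infty$. It contains $t^{-2}$ and $\varepsilon(t-1)-\varepsilon(t)$. Lemma 1.4(1) has two consequences that we use repeatedly.

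- The speed of a bounded definable curve is dominated by a member of $\mathcal I$, because its coordinates are bounded and monotone.
- Every $\omega\in\mathcal I$ is $o(\varepsilon)$, because $\omega/\varepsilon$ has a limit in $[0,\infty]$ and $\varepsilon$ is not integrable.

**Lemma 2.2** *Let $\xi,\zeta\ge0$ be definable functions on a definable set $\Omega\subset\mathbb R\times\mathbb R^k$. Suppose that along each definable curve $t\mapsto(t,y(t))\in\Omega$ we have $\xi\le\omega\zeta$, for some $\omega\in\mathcal I$ depending on the curve. Then a single $\omega\in\mathcal I$ satisfies $\xi\le\omega\zeta$ on $\Omega$.*

*Proof* The fibres of $\Omega$ are eventually empty or eventually nonempty, and we may assume the latter. Put $q=\min\{1,\xi/\zeta\}$, with $0/0=0$ and $\xi/0=\infty$ for $\xi>0$. Let $\bar q(t)=\sup_yq(t,y)$. Choose a definable curve along which $q\ge\bar q/2$. The hypothesis gives $\bar q\le2\omega$ for some $\omega\in\mathcal I$. Eventually $2\omega<1$, and then $\xi\le2\omega\zeta$ on the whole fibre. □

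Fix a nonempty bounded definable set $X\subset Z$, and let

$$W=\{(t,E(t,z)):z\in X\}.$$

By Lemma 1.4(2) there is a definable map $\gamma:W\to X$ with $E(t,\gamma(t,r))=r$ and

$$\psi(t,r):=R(t,\gamma(t,r))\le R(t,z)+t^{-2}\quad\text{for all }z\in X\text{ with }E(t,z)=r. \tag{2.2}$$

Put $b(t,r)=E_t(t,\gamma(t,r))$.

Applying Lemma 1.4(3) twice, we split $W$ into graphs and bands so that, on each band, $\gamma$ is $C^1$ and every coordinate of $\gamma_r$ has constant sign. On each band let $S$ be the sum of the coordinates of $\gamma$, taken with these signs. Then $S$ is bounded and definable, and $S_r\ge\|\gamma_r\|$. Differentiating $E(t,\gamma(t,r))=r$ in $r$ and using (2.1), we get

$$\psi S_r\ge1. \tag{2.3}$$

**Lemma 2.3** *Each of the following holds with some $\omega\in\mathcal I$.*

1. *For all $z\in X$ and $r=E(t,z)$, we have $|E_t(t,z)-b(t,r)|\le\omega(t)\,(R(t,z)+\psi(t,r))$.*
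2. *For a given definable function $\theta$ with graph in $W$, we have $|\theta'-b|\le\omega\psi$ on that graph.*
3. *For a given bounded definable $C^1$ function $U$ on a band in $W$, we have $|U_t+bU_r|\le\omega(1+\psi|U_r|)$ on that band.*

*Proof* Let $y(t)$ be a definable curve in $X$, and let $\theta(t)=E(t,y(t))$. By (2.1),

$$|\theta'(t)-E_t(t,y(t))|\le R(t,y(t))\,\|y'(t)\|. \tag{2.4}$$

Taking $y(t)=\gamma(t,\theta(t))$ proves (2).

Combining (2) with (2.4) proves (1) along each definable curve in $X$. Lemma 2.2 makes the bound uniform.

Along a definable curve $r=\theta(t)$ in the band,

$$U_t+bU_r=\frac{d}{dt}U(t,\theta(t))+(b-\theta')U_r.$$

The first term on the right is the derivative of a bounded definable function. Hence (2) and Lemma 2.2 give (3). □

By part (1), all points at one level of $E$ change their value at nearly the same rate $b$. This will reduce the algorithm to the scalar inequality in the next result.

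**Proposition 2.4** *Let $c>0$ and $\mu\in\mathcal I$. Let $r(t)$ be a function with graph in $W$ that is definable and $C^1$ on each interval $[n,n+1)$ and has finite left limits satisfying $r(n)\le r(n-)$. Let $v$ be measurable and locally bounded, and suppose that, between consecutive integers,*

$$v(t)\ge\psi(t,r(t)),\qquad r'(t)\le b(t,r(t))-c\,\big(v(t)^2-\mu(t)^2\big). \tag{2.5}$$

*Then $\int^\infty v(t)\,dt<\infty$.*

*Proof* Choose one $\omega\in\mathcal I$ for which Lemma 2.3(3) holds for all the finitely many functions $S$. Put

$$\lambda=2\mu+8\omega/c\in\mathcal I.$$

Refine the decomposition so that on each band in $W$ either $\psi\ge\lambda$ or $\psi<\lambda$. Let $\theta_1<\dots<\theta_l$ be the resulting boundary functions. The fibres of $W$ are bounded, so the two outer bands lie outside $W$.

On each band we define a bounded definable function $U$, nondecreasing in $r$. On bands outside $W$ we take $U=0$.

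*Bands with $\psi\ge\lambda$.* Take $U=S$. While $(t,r(t))$ lies in such a band we have $v\ge\lambda$, so $2\omega v\le cv^2/4$ and $\mu^2\le v^2/4$. By (2.3) and (2.5),

$$\begin{aligned}\frac d{dt}U(t,r(t))&\le\omega(1+\psi S_r)-cS_r(v^2-\mu^2)\\&\le S_r(2\omega v-cv^2+c\mu^2)\le-\frac c2S_rv^2\le-\frac c2v.\end{aligned} \tag{2.6}$$

*Bands with $\psi<\lambda$.* If $\theta_i$ is the lower boundary, take $U=(r-\theta_i(t))/\lambda(t)$. By (2.3), $U_r=1/\lambda\le S_r$, so $0\le U\le2\sup|S|$. Lemma 2.3(3) therefore applies to $U$, with some $\omega_U\in\mathcal I$. Since $\psi U_r\le1$, $\mu\le\lambda$ and $v^2/\lambda\ge v-\lambda$,

$$\frac d{dt}U(t,r(t))\le2\omega_U-\frac c\lambda(v^2-\mu^2)\le2\omega_U+2c\lambda-cv. \tag{2.7}$$

The function $\omega_U$ depends on $\lambda$, but no comparison between them is needed.

*Boundary graphs.* Suppose $r=\theta_i$ on an open interval. Lemma 2.3(2) and (2.5) give $cv^2\le c\mu^2+\omega_iv$ there, where $\omega_i\in\mathcal I$ depends only on $\theta_i$. Hence

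$$v\le\mu+\omega_i/c. \tag{2.8}$$

*Gluing.* Let $\Phi(t,\cdot)$ be the continuous function that vanishes below $\theta_1(t)$ and differs from $U(t,\cdot)$ by a constant on each band. These constants, and the values $\Phi(t,\theta_i(t))$, are finite signed sums of one-sided limits of the functions $U$. They are bounded definable functions of $t$, so they are $C^1$ and their derivatives are dominated by a member of $\mathcal I$.

The function $\Phi$ is bounded, definable, nondecreasing in $r$ and continuous on the bands. It is also continuous at each boundary point $(t_1,r_1)$. Indeed, for small $\delta>0$, its nearby values lie between $\Phi(t,r_1-\delta)$ and $\Phi(t,r_1+\delta)$, both of which are continuous at $t_1$.

On $[n,n+1)$ the graph of $r$ is definable. It therefore consists of finitely many points and open arcs, each arc lying in one band or one boundary graph. By (2.6)–(2.8), there is $\tilde\omega\in\mathcal I$, independent of $n$, such that

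$$\frac d{dt}\Phi(t,r(t))\le-\frac c2v(t)+\tilde\omega(t)$$

on all these arcs. The function $\Phi(t,r(t))$ is continuous between integers and can only jump downward at integers. Integrating and using the boundedness of $\Phi$ completes the proof. □

**Definition 2.5** A real number $a$ is an *asymptotic critical value* if there are $t_k\to\infty$ and $z_k\in Z$ with

$$E(t_k,z_k)/\varepsilon(t_k)\to a,\qquad R(t_k,z_k)/\varepsilon(t_k)\to0.$$

The set of these values is denoted by $\Lambda$.

**Proposition 2.6** *The set $\Lambda$ is finite.*

*Proof* The set $\Lambda\subset[0,\infty)$ is definable, so it suffices to show that $\Lambda\cap[0,M)$ has measure zero for every $M>0$. Take

$$X=\{(u,w,p)\in Z:f(u,w,p)\le1,\ g(w)\le M\}.$$

This set is bounded, and if it is empty there is nothing to prove. For $\delta>0$ let

$$B(t)=\{r/\varepsilon(t):(t,r)\in W,\ r\le M\varepsilon(t),\ \psi(t,r)\le\delta\varepsilon(t)\}.$$

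By (2.3), $S_r\ge1/(\delta\varepsilon(t))$ at the corresponding points of each band. Hence $B(t)$ has measure at most $C_0\delta$, where $C_0$ is the sum of the oscillations of the functions $S$.

By Lemma 1.4(3), $B(t)$ consists of a fixed number of points and intervals. Their endpoints are bounded definable functions of $t$, so they converge. The limits of sequences $a_k\in B(t_k)$ with $t_k\to\infty$ therefore lie in a set of measure at most $C_0\delta$. By (2.2) and $t^{-2}=o(\varepsilon)$, every point of $\Lambda\cap[0,M)$ is such a limit. Let $\delta\to0$. □

## 3 Main results

In the notation of Sect. 2, iteration (1.3) reads as follows. Ties between nearest points may be broken arbitrarily.

**Algorithm 3.1** *Starting from any $w_0\in H$, choose*

$$p_n\in P_K(Lw_n),\qquad w_{n+1}\in P_F\big\{(1-\tau_n)[w_n-L^*(Lw_n-p_n)]\big\}. \tag{3.1}$$

Nearest points exist under both (A) and (B). Put $d_n=\|w_{n+1}-w_n\|$ and

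$$z(t)=\Big(w_n+\frac{t-n}2(w_{n+1}-w_n),\ w_{n+1},\ p_n\Big)\in Z\qquad(n\le t<n+1).$$

**Lemma 3.2** *The point $w_{n+1}$ minimizes $E_{\varepsilon_n}(w_n,\cdot,p_n)$ over $F$. For $n\ge1$,*

$$E_{\varepsilon_n}(z(n))\le h(w_n)+\varepsilon_ng(w_n)\le E_{\varepsilon_n}(z(n-)). \tag{3.2}$$

*For $n\le t<n+1$ and $\varepsilon\ge0$,*

$$\frac d{dt}f(z(t))\le-\frac\kappa4d_n^2,\qquad R_\varepsilon(z(t))\le2d_n+|\varepsilon-\varepsilon_n|\,\|w_{n+1}\|. \tag{3.3}$$

*If $\varepsilon_{n+1}\le\varepsilon_n$, then*

$$E_{\varepsilon_{n+1}}(z(n+1))\le E_{\varepsilon_n}(z(n))-\frac\kappa2d_n^2. \tag{3.4}$$

*Proof* Up to a term independent of $w$,

$$E_{\varepsilon_n}(w_n,w,p_n)=\frac{1+\varepsilon_n}2\big\|w-(1-\tau_n)(Jw_n+L^*p_n)\big\|^2.$$

This proves the first assertion. Comparison with $w=w_n\in F$ gives the first inequality in (3.2). The second follows from $h(w_n)\le\frac12\|Lw_n-p_{n-1}\|^2$. Since $h(w_{n+1})\le f(z(n))-\frac\kappa2d_n^2$, (3.2) also gives (3.4). Next,

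$$\frac d{dt}f(z(t))=-\frac12\Big(1-\frac{t-n}2\Big)\langle J(w_{n+1}-w_n),w_{n+1}-w_n\rangle\le-\frac\kappa4d_n^2.$$

Finally, (3.1) gives

$$\nu_n:=Jw_n+L^*p_n-(1+\varepsilon_n)w_{n+1}\in N_F(w_{n+1}),\qquad \nu_n':=Lw_n-p_n\in N_K(p_n). \tag{3.5}$$

Thus $(0,\nu_n,\nu_n')\in N_Z(z(t))$. If $u$ is the first component of $z(t)$, adding this normal vector to $\nabla E_\varepsilon(z(t))$ yields

$$\big(J(u-w_{n+1}),\ J(w_n-u)+(\varepsilon-\varepsilon_n)w_{n+1},\ L(w_n-w_{n+1})\big).$$

Since $\|u-w_{n+1}\|+\|w_n-u\|=d_n$, the slope estimate follows. □

We begin with Hilbert spaces.

**Theorem 3.3** *Assume (A).*

1. *Let $\bar w$ be a local minimizer of the norm on $\Gamma$. Let $\rho$ be the least positive number among $\operatorname{dist}(\bar w,F^i)$ and $\operatorname{dist}(L\bar w,K^j)$, with $\rho=\infty$ if there is none. There is $n_0$, independent of the iterates, such that $w_n\to\bar w$ strongly whenever $\|w_m-\bar w\|\le\rho/3$ for some $m\ge n_0$.*
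2. *Suppose that $\tau_n$ is nonincreasing and $1/\tau_{n+1}-1/\tau_n\to0$. Then every bounded sequence generated by Algorithm 3.1 converges strongly to $\bar w_\alpha$ for some branch $\alpha$.*

For convex data $\rho=\infty$, so part (1) contains [23, Theorem 3.2].

*Proof* Choose $\alpha_n=(i,j)$ with $w_{n+1}\in F^i$ and $p_n\in K^j$, and put $q_n=\phi_{\alpha_n}(w_{n+1})$. The point $w_{n+1}$ minimizes over $F^i$ the $(1+\varepsilon_n)$-strongly convex function

$$E_{\varepsilon_n}(w_n,y,p_n)=h(w_n)+\langle L^*(Lw_n-p_n),y-w_n\rangle+\tfrac12\|y-w_n\|^2+\varepsilon_ng(y).$$

Its first two terms are the linearization at $w_n$ of the convex function $\frac12\operatorname{dist}(L\,\cdot,K^j)^2$. Also $q_n\le\frac12\|Lw_{n+1}-p_n\|^2$. Hence, for all $y$,

$$q_n+\varepsilon_ng(w_{n+1})+\frac{1+\varepsilon_n}2\|w_{n+1}-y\|^2\le\phi_{\alpha_n}(y)+\varepsilon_ng(y)+\frac12\|w_n-y\|^2. \tag{3.6}$$

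(1) As in [12], we first exclude the pieces that miss $\bar w$ or $L\bar w$. Choose $n_0$ so that $\tau_n\|\bar w\|<\rho/6$ and $2\Delta(\varepsilon_n)\le\rho^2/9$ for $n\ge n_0$. Suppose $n\ge n_0$ and $\|w_n-\bar w\|\le\rho/3$.

Then $\|p_n-L\bar w\|\le2\|Lw_n-L\bar w\|<\rho$, so $L\bar w\in K^j$. The map $I-L^*(I-P_{K^j})L$ is nonexpansive and fixes $\bar w$. The point projected onto $F$ in (3.1) is therefore at distance less than $\rho/2$ from $\bar w$. It follows that $\|w_{n+1}-\bar w\|<\rho$, so $\bar w\in F^i$.

The minimizers of $\phi_{\alpha_n}$ now form a convex subset of $\Gamma$ containing $\bar w$, and so $\bar w_{\alpha_n}=\bar w$. By (3.6) and Lemma 2.1,

$$\|w_{n+1}-\bar w\|^2\le(1-\tau_n)\|w_n-\bar w\|^2+2\tau_n\Delta(\varepsilon_n).$$

Thus $\|w_{n+1}-\bar w\|\le\rho/3$. Induction and Lemma 1.6 prove (1).

(2) By (3.2) and $h(w_n)\le q_{n-1}$,

$$q_n+\varepsilon_ng(w_{n+1})+\frac\kappa2d_n^2\le q_{n-1}+\varepsilon_ng(w_n). \tag{3.7}$$

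Hence $q_n+\varepsilon_ng(w_{n+1})$ is nonincreasing, $d_n\to0$, and $q_n$ has a limit $q$.

Let $\alpha$ be a branch used infinitely often. Passing to the limit in (3.6) gives $\phi_\alpha\ge q$. At a weak cluster point of the corresponding points $w_{n+1}$ we have $\phi_\alpha\le q$. So $\phi_\alpha$ attains its minimum, which equals $q$. For large $n$ only such branches occur. Put

$$Y_n=\frac{q_n-q}{\varepsilon_n}\ge0,\quad s_n=\frac{d_n}{\varepsilon_n},\quad e_n=\|w_{n+1}-\bar w_{\alpha_n}\|,\quad a_n=g(\bar w_{\alpha_n}).$$

For large $n$, (3.6) with $y=\bar w_{\alpha_n}$ gives

$$Y_n+g(w_{n+1})-a_n+\tfrac12e_n^2\le s_ne_n+\tfrac12\varepsilon_ns_n^2\le2s_n^2+\tfrac14e_n^2.$$

Lemma 2.1 gives $\frac12Y_n+g(w_{n+1})-a_n\ge-\Delta(2\varepsilon_n)$. Therefore

$$2Y_n+e_n^2\le8s_n^2+4\Delta(2\varepsilon_n). \tag{3.8}$$

Let $V_n=(q_n-q)/\varepsilon_{n+1}+g(w_{n+1})\ge0$ and $k_n=1/\varepsilon_{n+1}-1/\varepsilon_n$, so that $0\le k_n\to0$. By (3.7) and (3.8), for large $n$,

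$$V_{n-1}-V_n\ge\varepsilon_n\Big(\frac\kappa2s_n^2-k_nY_n\Big)\ge\varepsilon_n\Big(\frac\kappa4s_n^2-\Delta(2\varepsilon_n)\Big). \tag{3.9}$$

Along the indices with $V_n>V_{n-1}$, (3.9) gives $s_n\to0$ and $V_n-V_{n-1}\to0$. Then (3.8) gives $V_n-a_n\to0$ along these indices. Since $a_n$ takes finitely many values, $V_n$ is bounded and crosses any other level upward only finitely often. Hence $V_n$ converges.

Let $\Sigma$ be the finite set of the points $\bar w_\alpha$, and fix $\delta>0$. Call $n$ *far* if $\operatorname{dist}(w_{n+1},\Sigma)\ge\delta$. For large far $n$, (3.8) gives $s_n\ge\delta/3$. Then (3.9) gives

$$V_{n-1}-V_n\ge c_\delta\max\{\varepsilon_n,d_n\}$$

with $c_\delta>0$. By (ii), every run of consecutive far indices is finite. Since $V_n$ converges, the sum of $d_n$ over a run tends to zero as its first index tends to infinity. Thus $\limsup_n\operatorname{dist}(w_n,\Sigma)\le\delta$. As $\delta$ is arbitrary and $d_n\to0$, the sequence converges to one point of $\Sigma$. □

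We turn to definable data, for which no convexity of any kind is assumed.

**Theorem 3.4** *Assume (B). Every bounded sequence generated by Algorithm 3.1 satisfies*

$$\sum_{n=0}^\infty\|w_{n+1}-w_n\|<\infty.$$

*Its limit $w^*$ satisfies $w^*\in P_F(w^*-L^*(Lw^*-p^*))$ for some $p^*\in P_K(Lw^*)$, and*

$$\liminf_{n\to\infty}\operatorname{dist}\big(-w^*,\,N_F(w_{n+1})+L^*N_K(p_n)\big)=0. \tag{3.10}$$

When $w^*\in\Gamma$, (3.10) is the sequential form of the Lagrange condition for minimizing the norm over $\Gamma$.

*Proof* The sequence $p_n$ is bounded, so $z(t)$ stays in a bounded definable set $X\subset Z$. We use the notation of Sect. 2 for this $X$. Put $r(t)=E(t,z(t))$. This function is definable and $C^1$ on each $[n,n+1)$, and $r(n)\le r(n-)$ by (3.2). Define

$$\mu_0(t)=t^{-2}+(\varepsilon(t-1)-\varepsilon(t))\sup_k\|w_k\|,\qquad v(t)=2d_n+\mu_0(t)\quad(n\le t<n+1).$$

Then $\mu_0\in\mathcal I$. By (3.3) and (2.2), both $R(t,z(t))$ and $\psi(t,r(t))$ are at most $v(t)$. Moreover $d_n^2\ge v^2/8-\mu_0^2/4$.

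Let $c=\kappa/64$ and take $\omega$ from Lemma 2.3(1). By (3.3),

$$\begin{aligned}r'&\le E_t(t,z(t))-\frac\kappa4d_n^2\\&\le b+2\omega v-2cv^2+4c\mu_0^2\\&\le b-c\big(v^2-(\omega/c+2\mu_0)^2\big).\end{aligned}$$

Proposition 2.4 shows that $v$ is integrable. Hence $\sum d_n<\infty$.

The fixed point relation follows from (3.1) along a subsequence on which $p_n$ converges, because projections onto closed sets have closed graphs. By (ii), $\liminf d_n/\varepsilon_n=0$. By (3.5),

$$\frac{\nu_n+L^*\nu_n'}{\varepsilon_n}=-w_{n+1}+\frac{w_n-w_{n+1}}{\varepsilon_n},$$

and (3.10) follows. □

The next theorem assumes neither boundedness nor a constraint qualification, and the solutions need not be isolated.

**Theorem 3.5** *Assume (B), and let $\hat w\in\Gamma$. There are a neighbourhood $\mathcal U$ of $\hat w$ and an index $n_0$ with the following property. If a sequence generated by Algorithm 3.1 has $w_m\in\mathcal U$ for some $m\ge n_0$, then it has finite length and its limit satisfies*

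$$w^*\in\Gamma,\qquad\|w^*\|\le\|\hat w\|.$$

*In particular, if $\hat w$ is a minimum-norm solution of MSSFP (1.1) and SEFPP (1.2), then so is $w^*$.*

*Proof* By Proposition 2.6, choose $a>g(\hat w)$ with $\Lambda\cap(g(\hat w),a]=\emptyset$. Put $r(t)=E(t,z(t))$ and $r_n=r(n)$.

*Step 1. For $n_0$ large, the conclusion holds if $r_n\le a\varepsilon_n$ for some $n\ge n_0$.*

The level sets $\{z\in Z:E(t,z)=a\varepsilon(t)\}$ are uniformly bounded. On them, for large $t$,

$$R\ge\eta_0\varepsilon,\qquad |E_t-a\varepsilon'|\le\omega R$$

with some $\eta_0>0$ and $\omega\in\mathcal I$. The first bound holds because $a\notin\Lambda$. The second follows from (2.4) and Lemma 2.2.

Suppose $r(t)=a\varepsilon(t)$ with $t\in[k,k+1)$, and write $R=R(t,z(t))$. Then $\|w_{k+1}\|\le\sqrt{2a}$. Since members of $\mathcal I$ are $o(\varepsilon)$, (3.3) gives

$$2d_k\ge R-\sqrt{2a}\,(\varepsilon(t-1)-\varepsilon(t))\ge R/2.$$

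The right derivative of $r-a\varepsilon$ at $t$ is therefore at most $\omega R-\kappa R^2/64<0$. These estimates hold for $t\ge n_0$, with $n_0$ independent of the iterates. As $r$ only jumps downward, $r(t)\le a\varepsilon(t)$ for all $t\ge n$.

Consequently the iterates are bounded and $f(z(k))\to0$. By Theorem 3.4 they have finite length, and their limit $w^*$ lies in $\Gamma$. Choose a subsequence along which $d_k/\varepsilon_k\to0$ and $r_k/\varepsilon_k\to a^*\le a$. By (3.3), $a^*\in\Lambda$. Hence $g(w^*)\le a^*\le g(\hat w)$.

*Step 2. The hypothesis of Step 1 is eventually met.*

Take $\delta$ and $\varphi$ from Lemma 1.5 at $\hat z=(\hat w,\hat w,L\hat w)$. Choose $\eta\in(0,1)$ and $\rho\in(0,\delta/3)$ so that $g\le(1-\eta)a$ on the closed ball $\mathcal B$ with centre $\hat w$ and radius $\rho$.

We have $\|p_n-L\hat w\|\le2\|w_n-\hat w\|$ for every $n$. By Lemma 3.2,

$$r_m\le E_{\varepsilon_m}(w_m,\hat w,p_m)\le\tfrac52\|w_m-\hat w\|^2+\varepsilon_mg(\hat w).$$

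We can therefore choose $\mathcal U$ and enlarge $n_0$ so that $\varepsilon_n$ decreases for $n\ge n_0$, and so that $w_m\in\mathcal U$ and $m\ge n_0$ imply

$$r_m<\delta,\qquad\varphi(r_m)\le\frac{\eta a}{2\sqrt{2a}},\qquad\|w_m-\hat w\|+\sqrt{\frac{2r_m}\kappa}+\frac{8\varphi(r_m)}{\eta\kappa}\le\rho. \tag{3.11}$$

By (3.4), $r_n\le r_m$ and $d_n\le\sqrt{2r_m/\kappa}$ for $n\ge m$.

Suppose, for a contradiction, that $r_n>a\varepsilon_n$ for all $n\ge m$. If $w_n,w_{n+1}\in\mathcal B$, then $\|z(n)-\hat z\|<\delta$ and $\eta r_n\le f(z(n))\le r_n$. By (3.3), Lemma 1.5 and the concavity of $\varphi$,

$$2d_n+\sqrt{2a}\,\varepsilon_n\ge R_0(z(n))\ge\frac1{\varphi'(\eta r_n)}\ge\frac{\eta r_n}{\varphi(\eta r_n)}\ge2\sqrt{2a}\,\varepsilon_n.$$

Thus $2d_n\ge\sqrt{2a}\,\varepsilon_n$ and $4d_n\varphi'(\eta r_n)\ge1$. Concavity and (3.4) now give

$$\tfrac12\sqrt{2a}\,\varepsilon_n\le d_n\le\frac8{\eta\kappa}\big(\varphi(\eta r_n)-\varphi(\eta r_{n+1})\big). \tag{3.12}$$

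If $w_m,\dots,w_n\in\mathcal B$, sum (3.12) over the indices $m,\dots,n-1$ and use $d_n\le\sqrt{2r_m/\kappa}$. By (3.11), $w_{n+1}\in\mathcal B$. By induction, (3.12) holds for all $n\ge m$. Summing it gives $\sum\varepsilon_n<\infty$, contrary to (ii). □

*Remark 3.6* The proofs of Theorems 3.3(1) and 3.5 use no iterate before $w_m$. One may therefore start anywhere in the stated neighbourhood and use the parameters $\tau_{n+n_0}$.

In Theorems 3.3(2) and 3.4, $h(w_n)$ is bounded by (3.4). The iterates are thus bounded from every starting point if one of the sets $\operatorname{Fix}(T_1),C_i$ and one of the sets $\operatorname{Fix}(T_2),Q_j$ are bounded.

For consistent convex data satisfying (B), Theorems 3.3(1) and 3.4 together strengthen the conclusion of [23] to convergence with finite length.

## 4 Examples

In both examples $H_2=\{0\}$, the mapping $T_1$ is a selection of $P_F$, and the constraints not mentioned are vacuous.

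**Example 4.1** (Minimum-norm selection is only local) Let $F=\Gamma=\{-2,1\}\subset\mathbb R$, $w_0=-2$ and $\tau_n=1/(n+3)$. Both (A) and (B) hold. Here $w_n=-2$ for all $n$, whereas the minimum-norm solution is $1$.

**Example 4.2** (Conditions (i)–(iii) do not suffice for definable sets) Let $H_1=\mathbb C^2\times\mathbb R$, regarded as a real space. Put

$$\chi(\sigma)=e^{2i\sigma}+2e^{-i\sigma},\qquad\ell(\sigma)=|\chi(\sigma)|=\sqrt{5+4\cos3\sigma}.$$

Fix $a>0$ with $a^2\sup|\ell''|<1$. Let $F$ consist of the points

$$x(\theta,s)=\big(ae^{i(\theta+2s)},\ \sqrt2\,ae^{i(\theta-s)},\ s\big),\qquad\theta\in\mathbb R,\ 0\le s\le1.$$

This set is compact and definable in $\mathbb R_{\mathrm{an},\exp}$, since $\theta$ may be restricted to $[0,2\pi]$. Impose the constraint $C_1=\mathbb C^2\times\{1\}$ with weight $1/2$. Then $\Gamma=\{x(\theta,1):\theta\in\mathbb R\}$ is a circle of minimum-norm solutions.

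Let $w_n=x(\theta_n,s_n)$. Up to a constant, the squared distance from the point projected in (3.1) to $x(\theta_n+\vartheta,s_n+\sigma)$ is

$$-2(1-\tau_n)a^2\operatorname{Re}\big(e^{i\vartheta}\chi(\sigma)\big)+\Big(s_n+\sigma-(1-\tau_n)\frac{1+s_n}2\Big)^2.$$

The optimal angle is

$$\vartheta=-\arg\chi(\sigma)=\sigma^3/3+O(\sigma^5).$$

By the choice of $a$, the remaining function of $\sigma$ is strictly convex. Hence $s_{n+1}=s_n+\sigma_n\in(0,1)$ gives the unique nearest point whenever

$$s_{n+1}=(1-\tau_n)\Big(\frac{1+s_n}2+a^2\ell'(\sigma_n)\Big). \tag{4.1}$$

Start at a large index and prescribe

$$s_n=1-n^{-1/4}-c_nn^{-1/3},$$

where $c_n\in\{0,1,2\}$ is the residue of $n$ modulo $3$. Define $\tau_n$ by (4.1). Then

$$\sigma_n=(c_n-c_{n+1})n^{-1/3}+O(n^{-5/4}).$$

Since $\ell'(0)=0$, we obtain $\tau_n=\frac12n^{-1/4}(1+o(1))$. Thus (i), (ii) and the second alternative in (iii) hold. However,

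$$\theta_{n+1}-\theta_n=\frac{(c_n-c_{n+1})^3}{3n}+O(n^{-5/3}),$$

and the numerators run periodically through $-1,-1,8$. So $\theta_n\to\infty$ with increments tending to zero, while $s_n\to1$. Every point of $\Gamma$ is a cluster point of $w_n$, and the conclusions of Theorems 3.4 and 3.5 both fail.

## 5 Conclusions

The convergence theorem of Xu and Shi extends to nonconvex data with no change in the algorithm or its step sizes. For finite unions of closed convex sets in Hilbert spaces, minimum-norm solutions attract the iterates locally under (i) and (ii). Bounded iterates converge strongly if also $\tau_n$ is nonincreasing and $1/\tau_{n+1}-1/\tau_n\to0$. For closed definable sets and definable parameters in finite dimensions, bounded iterates have finite length, and local minimum-norm selection holds without a constraint qualification. The examples show that selection cannot be global, and that (i)–(iii) alone do not ensure convergence for definable sets.
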